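\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notations}{Notations}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Counting Proof of Positive Satisfaction in Reinforcement
Learning with Augmented Limit-Deterministic Generalized B\"{u}chi
Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of a theorem of Oura, Sakakibara, and
Ushio on reinforcement learning for linear temporal logic. The theorem
concerns the product of a finite Markov decision process and an
augmented automaton whose accepting transitions are rewarded. If some
positional policy satisfies the specification with positive
probability, then so does every optimal positional policy once the
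discount factor is close enough to one. We prove this by counting
rewards. The expected count of an optimal policy exceeds every finite
value that a positional policy can attain, so it is infinite. A
last-visit identity then shows that the count itself is infinite with
positive probability. The proof needs no recurrent classes, no limit
theorem for Markov chains, and no estimate of how fast the value grows.
\end{abstract}

\begin{IEEEkeywords}
Reinforcement Learning, Linear Temporal Logic, Generalized B\"{u}chi
Automata, Discounted Reward.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} agent trained by reinforcement learning (RL) in a
Markov decision process (MDP) \cite{Puterman} usually maximizes a
discounted sum of rewards. A task written in linear temporal logic
(LTL) \cite{BK2008}, however, may depend only on what happens
infinitely often. When rewards are derived from an LTL formula, one
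must therefore prove that maximizing them serves the task.

Sadigh et al.\ \cite{Sadigh2014} derived rewards from a Rabin automaton
and analyzed them through the transient states and recurrent classes of
the induced Markov chains. Later work turned to limit-deterministic
automata \cite{SEJK2016}. Hasanbeig et al.\ \cite{HKAKPL2019} rewarded
visits to accepting sets not yet seen in the current round, and stated
a positive-probability guarantee. Oura, Sakakibara, and Ushio
\cite{OSU2020} stored the visited sets in the automaton state and
established such a guarantee for all discount factors $\gamma$ near
one. Their proof starts from a dichotomy for recurrent classes and
bounds the reward collected in transient states. It then derives a
lower bound of order $1/(1-\gamma)$ for a satisfying policy from
positive recurrence and the limit of return probabilities, treating
recurrent and transient initial states separately.

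Other methods change the transitions or make the discount
state-dependent in order to maximize the satisfaction probability
\cite{Hahn2019,BWZP2020,Cai2021}. Their proofs also use recurrent
classes. Closest in spirit to our argument are \cite{Hahn2020} and
\cite{VVY2023}, which discount only at accepting visits and write the
return as a function of the number of those visits. These results
concern returns different from the one in \cite{OSU2020}.

In this letter, we prove Theorem~1 of \cite{OSU2020} from the Markov
property and monotone convergence alone. The comparison of bounded with
unbounded values comes from \cite{OSU2020}. The simplification is to
make that comparison on the undiscounted number of rewards, where a
satisfying policy has infinite expectation for a trivial reason. Two
other ingredients are borrowed. Maximizing a finite expected count over
the positional policies appears in the proof of
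\cite[Theorem~3]{Hahn2019}. Lemma~\ref{lem:last} is a form of the
classical recurrence criterion, and its proof is the classical
last-exit decomposition \cite{Chung}.

Section~II fixes the terminology. Section~III recalls the construction
of \cite{OSU2020} and proves the theorem. Section~IV computes the
threshold on a small example.

\begin{notations}
$\mathbb{N}_0=\{0,1,2,\ldots\}$. The all-zero and all-one vectors of
$\{0,1\}^n$ are $\bm{0}$ and $\bm{1}$. Counts and their expectations
may equal $\infty$.
\end{notations}

\section{Preliminaries}

\subsection{Markov Decision Process}

\begin{definition}
A labeled MDP $M=(S,A,P,s_{init},AP,L)$ has finite sets $S$, $A$, and
$AP$ of states, actions, and atomic propositions, and an initial state
$s_{init}$. Each state $s$ has a nonempty set
$\mathcal{A}(s)\subseteq A$ of available actions, and
$P(\cdot|s,a)$ is a distribution on $S$ for each $a\in\mathcal{A}(s)$.
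A transition is a triple $(s,a,s')$ with $P(s'|s,a)>0$, and its label
is $L(s,a,s')\subseteq AP$. A path is an infinite sequence
$e_0e_1\ldots$ of consecutive transitions from the initial state. Its
word is $L(e_0)L(e_1)\ldots$.
\end{definition}

\begin{definition}
A policy $\pi$ assigns to each finite history a distribution on the
available actions. It induces a probability measure $\Pr_\pi$ on paths,
with expectation $\E^\pi$. The policy is \emph{positional} if it picks
a single action that depends only on the current state. Positional
policies form a finite set $\Pi^{pos}$.
\end{definition}

\begin{definition}
Given a reward function $\mathcal{R}$ on transitions and
$\gamma\in[0,1)$, the value of $\pi$ is
\[
V^\pi_\gamma=\E^\pi\Big[\sum_{t=0}^\infty\gamma^t\mathcal{R}(e_t)\Big].
\]
A positional policy is \emph{$\gamma$-optimal} if it maximizes
$V^\pi_\gamma$ over $\Pi^{pos}$.
\end{definition}

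We ask for optimality only at the initial state, so our results also
cover policies that are optimal at every state.

\subsection{Linear Temporal Logic and Automata}

An LTL formula $\varphi$ over $AP$ determines the set of words in
$(2^{AP})^\omega$ that satisfy it \cite{BK2008}. We access this set
only through an automaton.

\begin{definition}
A transition-based limit-deterministic generalized B\"{u}chi automaton
(tLDGBA) $B=(X,x_{init},\Sigma,\delta,\mathcal{F})$ has a finite state
set $X=X_{initial}\sqcup X_{final}$, an initial state $x_{init}$, the
alphabet $\Sigma=2^{AP}\cup\{\varepsilon\}$, transitions
$\delta\subseteq X\times\Sigma\times X$, and accepting sets
$\mathcal{F}=\{F_1,\ldots,F_n\}$ with $n\geq1$ and
$F_j\subseteq\delta$, such that
\begin{itemize}
\item no transition leaves $X_{final}$, and every accepting transition
lies within $X_{final}$;
\item every $\varepsilon$-transition leads from $X_{initial}$ to
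$X_{final}$;
\item every state has exactly one successor for each letter of
$2^{AP}$.
\end{itemize}
A run on a word $w$ is an infinite sequence of consecutive transitions
from $x_{init}$ that spells $w$ when $\varepsilon$ is erased. It is
accepting if it meets every $F_j$ infinitely often.
\end{definition}

As in \cite{OSU2020}, the only choices are thus the
$\varepsilon$-transitions, which ensures that the product below is an
MDP. We fix a tLDGBA $B_\varphi$ in which a word has an accepting run
if and only if it satisfies $\varphi$. One exists for every $\varphi$
\cite{SEJK2016}.

\section{Positive Satisfaction by Optimal Control Policies}

We first recall the automaton, the product, and the reward of
\cite{OSU2020}. For $d\in\delta$, let $visitf(d)\in\{0,1\}^n$ have
$j$-th entry $1$ exactly when $d\in F_j$. Let $Max$ be the entrywise
maximum. Let $reset$ send $\bm{1}$ to $\bm{0}$ and fix all other
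vectors.

\begin{definition}
The augmented automaton $\bar{B}_\varphi$ has states
$X\times\{0,1\}^n$ and starts in $(x_{init},\bm{0})$. For each
$d=(x,\sigma,x')\in\delta$ and each memory vector $v\in\{0,1\}^n$, it
has the transition $((x,v),\sigma,(x',v'))$, where
\[
v'=reset\big(Max(v,visitf(d))\big).
\]
This transition belongs to $\bar{F}_j$ if and only if $d\in F_j$ and
$v_j=0$. We call it a \emph{reset} if $Max(v,visitf(d))=\bm{1}$.
\end{definition}

\begin{definition}
The states of the product MDP $M^\otimes$ are the pairs $(s,\bar{x})$
of a state of $M$ and a state of $\bar{B}_\varphi$. It starts in the
pair of initial states. From $(s,\bar{x})$, an action
$a\in\mathcal{A}(s)$ leads with probability $P(s'|s,a)$ to
$(s',\bar{x}')$, where $\bar{x}'$ is the successor of $\bar{x}$ under
$L(s,a,s')$. For each transition $(\bar{x},\varepsilon,\bar{x}')$, an
additional $\varepsilon$-action leads to $(s,\bar{x}')$ with
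probability one. The set $\bar{F}^\otimes_j$ consists of the product
transitions whose automaton transition lies in $\bar{F}_j$.
\end{definition}

\begin{definition}
Let $F^\otimes=\bigcup_j\bar{F}^\otimes_j$ and fix $r_p>0$. The reward
is $\mathcal{R}(e)=r_p$ for $e\in F^\otimes$ and $\mathcal{R}(e)=0$
otherwise.
\end{definition}

A path of $M^\otimes$ is \emph{accepting} if it meets every
$\bar{F}^\otimes_j$ infinitely often. It then projects to an accepting
run of $B_\varphi$, so the word of the underlying path of $M$ satisfies
$\varphi$. A policy \emph{positively satisfies $\varphi$ on
$M^\otimes$} if its path is accepting with positive probability. This
is the sense used in the proof in \cite{OSU2020}.
Corollary~\ref{cor:words} covers the reading in which only the word is
required to satisfy $\varphi$.

Let $N$ be the number of times $t$ with $e_t\in F^\otimes$, that is,
the number of rewards on a path. For every policy $\pi$, monotone
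convergence gives
\begin{equation}\label{eq:mct}
V^\pi_\gamma
=r_p\sum_{t=0}^\infty\gamma^t\,{\Pr}_\pi(e_t\in F^\otimes)
\ \uparrow\ r_p\,\E^\pi[N]
\end{equation}
as $\gamma\uparrow1$.

\begin{lemma}\label{lem:count}
A path of $M^\otimes$ is accepting if and only if $N=\infty$.
\end{lemma}

\begin{IEEEproof}
Among the first $t$ transitions, let $c_j(t)$ count those in
$\bar{F}^\otimes_j$ and let $k(t)$ count the resets. Memory bit $j$
starts at $0$. The operation $Max$ raises it by one exactly on the
transitions in $\bar{F}^\otimes_j$, and $reset$ lowers it by one
exactly at the resets. Its value after $t$ steps is therefore
\[
c_j(t)-k(t)\in\{0,1\}.
\]
Hence some $c_j$ is unbounded if and only if all of them are.
\end{IEEEproof}

\begin{lemma}\label{lem:last}
If $\pi$ is positional and $\E^\pi[N]=\infty$, then
$\Pr_\pi(N=\infty)>0$.
\end{lemma}

\begin{IEEEproof}
Let $N_e$ count the occurrences of a transition $e$. Since $F^\otimes$
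is finite, some $e\in F^\otimes$ has
$\E^\pi[N_e]=\sum_t\Pr_\pi(e_t=e)=\infty$. Let $q$ be the probability
that $\pi$, started at the target state of $e$, never takes $e$. By the
Markov property, $e$ occurs for the last time at step $t$ with
probability $q\Pr_\pi(e_t=e)$. Summing over $t$ gives
\[
{\Pr}_\pi(0<N_e<\infty)=\sum_{t=0}^\infty q\,{\Pr}_\pi(e_t=e).
\]
The right side would be infinite if $q>0$. So $q=0$ and both sides
vanish. Thus $\Pr_\pi(N_e=\infty)=\Pr_\pi(N_e>0)>0$, and $N\geq N_e$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~1]{OSU2020}}]\label{thm:main}
Suppose that a positional policy $\bar{\pi}$ positively satisfies
$\varphi$ on $M^\otimes$. Then there is $\gamma^*\in[0,1)$ such that,
for every $\gamma\in(\gamma^*,1)$, every $\gamma$-optimal policy
positively satisfies $\varphi$ on $M^\otimes$. In particular, this
holds for the output of any algorithm that finds an optimal positional
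policy.
\end{theorem}

\begin{IEEEproof}
Since $\Pi^{pos}$ is finite, some real number $C$ bounds all the
\emph{finite} values of $\E^\pi[N]$ with $\pi\in\Pi^{pos}$. Under
$\bar{\pi}$ we have $N=\infty$ with positive probability, so
$\E^{\bar{\pi}}[N]=\infty$. By \eqref{eq:mct}, there is
$\gamma^*\in[0,1)$ such that $V^{\bar{\pi}}_\gamma>r_pC$ for all
$\gamma\in(\gamma^*,1)$. For such $\gamma$, every $\gamma$-optimal
policy $\pi$ satisfies
\begin{equation}\label{eq:chain}
r_p\,\E^\pi[N]\ \geq\ V^\pi_\gamma\ \geq\ V^{\bar{\pi}}_\gamma\ >\ r_pC.
\end{equation}
By the choice of $C$, this forces $\E^\pi[N]=\infty$. By
Lemmas~\ref{lem:last} and~\ref{lem:count}, the path under $\pi$ is
accepting with positive probability.
\end{IEEEproof}

\begin{remark}
The estimates in \cite{OSU2020} show that $V^{\bar{\pi}}_\gamma$ grows
like $1/(1-\gamma)$. A proof through average rewards and Blackwell
optimality \cite{Blackwell} would need the same fact, in the form that
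$\bar{\pi}$ earns rewards at a positive long-run rate. Inequality
\eqref{eq:chain} needs only that $V^{\bar{\pi}}_\gamma$ diverges, and
\eqref{eq:mct} gives this without any analysis of the chain induced by
$\bar{\pi}$.
\end{remark}

The proof of the theorem is complete. Because it uses so little about
$\bar{\pi}$, the hypothesis can be weakened to one that mentions
neither the automaton nor positional policies. For this addition we use
one textbook result \cite[Theorem~6.2.10]{Puterman}: in a finite MDP
with $\gamma\in[0,1)$, some positional policy maximizes the expected
discounted reward among all policies. The rest is the known observation
that limit determinism suffices for questions of positive probability
\cite{Vardi1985,CY1995}, which we verify directly.

\begin{corollary}\label{cor:words}
The conclusion of Theorem~\ref{thm:main} holds whenever, under some
policy $\mu$ on $M$, the word satisfies $\varphi$ with positive
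probability.
\end{corollary}

\begin{IEEEproof}
By the result just quoted, \eqref{eq:chain} remains valid when
$\bar{\pi}$ is not positional. So it suffices to find any policy
$\bar{\pi}$ that positively satisfies $\varphi$ on $M^\otimes$.

A run of $B_\varphi$ has at most one $\varepsilon$-transition. It is
therefore determined by its word and its \emph{guess}, which is either
``never jump'' or ``jump to $x$ after $t$ letters,'' with $x\in X$ and
$t\in\mathbb{N}_0$. There are countably many guesses. Hence, for some
fixed guess $g$, the event that the word has an accepting run with
guess $g$ has positive probability under $\mu$.

Let $\bar{\pi}$ choose the actions of $M$ as $\mu$ does, inserting the
$\varepsilon$-action prescribed by $g$, if any, when it is available at
the prescribed time. The underlying path of $M$ has the same
distribution as under $\mu$. On the event above, the run meets every
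$F_j$ infinitely often. A memory bit equal to $0$ is then always raised
later, with a reward. Since the memory never equals $\bm{1}$, we get
$N=\infty$, and Lemma~\ref{lem:count} applies.
\end{IEEEproof}

A positional policy on $M^\otimes$ can be executed on $M$, with the
same distribution of words, by keeping the automaton state in memory.
Corollary~\ref{cor:words} therefore proves Theorem~\ref{thm:main} also
when positive satisfaction is read as a property of words.

\section{Example}

Let $\varphi=\mathbf{GF}a$, which requires $a$ to hold infinitely
often, and let $r_p=1$. Take the one-state automaton with $n=1$ whose
accepting transitions are those reading $a$. The memory is always
$\bm{0}$, so the reachable part of $M^\otimes$ is a copy of $M$.

Let $M$ have states $s_0$, $s_1$, and $s_2$, and start in $s_0$. The
states $s_1$ and $s_2$ have only self-loops, labeled $\{a\}$ and
$\emptyset$, respectively. Two actions are available in $s_0$. The
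action $go$ leads to $s_1$ with label $\emptyset$. The action $stay$
always has label $\{a\}$. It leads to $s_2$ with probability
$p\in(0,1)$ and back to $s_0$ otherwise.

\subsection*{Results}

Of the two positional choices, only $go$ positively satisfies
$\varphi$. Their values are
\[
V^{go}_\gamma=\frac{\gamma}{1-\gamma},\qquad
V^{stay}_\gamma=\frac{1}{1-\gamma(1-p)}.
\]
The expected counts are $\infty$ and $1/p$. With $C=1/p$, the proof of
Theorem~\ref{thm:main} gives $\gamma^*=1/(1+p)$. Direct comparison
shows that $go$ is strictly better exactly when
$\gamma>1/(1+\sqrt{p})$. This bound tends to one as $p\to0$, so no
threshold works independently of the transition probabilities.

\section{Conclusion}

This letter proved the theorem of Oura, Sakakibara, and Ushio by
counting rewards. The memory vector enters through one counting
identity, the Markov property through one last-visit identity, and the
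discount factor through monotone convergence. The guarantee concerns
positive probability only: with this reward, optimal policies need not
maximize the satisfaction probability, even for $\gamma$ near one
\cite[Example~2]{Hahn2019}.

\end{document}
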